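# Limits of Non-Parametric Online Changepoint Detection based on Monotone Merging of Quantile Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Online changepoint detection often has to work without a model for the change. NP-FOCuS does this by running a Bernoulli likelihood ratio test at each quantile of a grid, and merging the statistics through their sum and maximum. We ask how much a better grid, or a better monotone merging rule, could gain. We assume independent data, a known continuous pre-change distribution and a bounded likelihood ratio, and study the detection delay to first order as the average run length grows.

For every such change we determine the best delay of any monotone merging rule up to an absolute constant, and give one rule that attains it for all changes. For quantile levels in $[1/n,1-1/n]$, $n\ge8$, no monotone rule is more than $5+2\log\log n$ times faster than the plain maximum.

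We obtain sharp constants, as $n\to\infty$, for changes whose likelihood ratio is monotone and bounded by a fixed constant, and whose Kullback–Leibler information is at least $1/n$. On a suitably fine and wide version of the NP-FOCuS grid, the worst-case ratio to the optimal delay is asymptotic to $\frac12\log n$ for the maximum, $\frac{3}{\pi^2}\log n$ for the sum, and $\frac18\log n$ for a sum of local maxima. No grid and no monotone rule improves on the constant $\frac18$.

## 1 Introduction

A sequential detector has to react quickly to a change while rarely raising a false alarm. When the distributions before and after the change are known, this trade-off is well understood. With average run length $\gamma$, the smallest delay is asymptotic to $(\log\gamma)/I$, where $I$ is the Kullback–Leibler information of the change, and the CUSUM procedure of Page (1954) attains it (Lorden, 1971).

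In many applications the form of the change is unknown. Romano, Eckley and Fearnhead (2023) address this with NP-FOCuS, which records whether each observation falls below each of $M$ quantiles. A generalised likelihood ratio (GLR) statistic is computed for every binary stream by functional pruning (Romano et al., 2023), and an alarm is raised when the sum or the maximum of these statistics is large. The quantiles are equally spaced on the logit scale, following offline work of Zhang (2002), Zou et al. (2014) and Haynes et al. (2017). The method has computational guarantees and is available in software (Romano et al., 2026). Its authors leave open its run length and delay, and name the combination across quantiles as one of the obstacles.

For independent streams, merging local statistics need not cost anything to first order. This holds for sums of CUSUM statistics (Mei, 2010; see also Liu et al., 2019), much as Fisher's method is optimal among monotone combinations of independent tests (Littell and Folks, 1973). The streams of NP-FOCuS, however, are nested.

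A simple example shows why this matters. Suppose that there is no change, but that $k$ consecutive observations fall below the $1/n$ quantile. This has probability $n^{-k}$, and it raises the statistic at level $1/n$ to at least $k\log n$. It also raises the statistic at every higher level $p$ to at least $k\log(1/p)$, at no further cost in probability. A slow change in the tails can carry separate evidence at each of these levels and still produce smaller statistics than the outliers do. A monotone rule that ignores the outliers must then ignore the change as well.

Earlier work concerns particular statistics or unrestricted detectors. The maximum over quantiles is the statistic of Berk and Jones (1979), and the Bahadur efficiencies of many supremum and integral statistics are collected in Nikitin (1995). The closest results to ours are those of Bhatt et al. (2021) and Pensia et al. (2024), who show that reducing each observation to one bit can lose a logarithmic factor of information. They anticipate the order of our result for the maximum, but they do not cover a rule that sees all quantiles at once. Recent non-parametric delay bounds (Ram and Ramdas, 2026; Saha and Ramdas, 2026) hold for all detectors, so they do not measure the cost of merging.

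We turn the example into a lower bound for every monotone rule on every set of quantiles, including the continuum. The rule may even be tuned to the true change. We then give rules that match the bound. The analysis of the sum rests on a sharp reverse Hardy inequality for entropy, whose quadratic analogue is classical (Renaud, 1986).

Section 2 sets out the problem and proves the general lower bound. Section 3 finds the best delay for each change, up to a constant. Section 4 gives the sharp worst-case constants for monotone likelihood ratios. Technical proofs are in the Appendix.

## 2 A Lower Bound for Merged Quantile Statistics

### 2.1 Overview of the Setting

Observations are independent, and the pre-change distribution is known and continuous. After the probability integral transform, $u_1,\dots,u_\nu$ are uniform on $(0,1)$. Later observations have distribution function $G$ and density $g$. **Throughout, $g$ is bounded.**

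Write $\psi(r)=r\log r-r+1$ and
$$
\mathrm{kl}(h,p)=p\,\psi\!\left(\frac hp\right)+(1-p)\,\psi\!\left(\frac{1-h}{1-p}\right).
$$
The information in the change, and the part of it visible at level $p$, are
$$
I(G)=\int_0^1\psi(g),\qquad K_G(p)=\mathrm{kl}(G(p),p).
$$
The data processing inequality gives $K_G(p)\le I(G)$. We also write
$$
v=p(1-p),\qquad z(p)=\log\frac p{1-p},\qquad x(p)=\log\frac1{\min(p,1-p)},
$$
and call $x(p)$ the depth of $p$.

Let $S_{t,w}(p)$ be the number of $u_{t-w+1},\dots,u_t$ that are at most $p$. Up to a factor of two, the Bernoulli GLR statistic with known pre-change rate is
$$
Q_t(p)=\max_{1\le w\le t} w\,\mathrm{kl}\big(S_{t,w}(p)/w,\;p\big).
$$

A *merging rule* on a set of levels $P\subseteq(0,1)$ is a stopping time
$$
N=\inf\{t:(Q_t(p))_{p\in P}\in\mathcal A\},
$$
where $\mathcal A$ is upward closed: if $q\in\mathcal A$ and $q'\ge q$, then $q'\in\mathcal A$. Maxima, weighted sums, thresholded sums, sums of the largest few statistics and NP-FOCuS itself all have this form. A rule on a subset of $P$ is also a rule on $P$.

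A family $(N_\gamma)$ is *calibrated* if $E_\infty N_\gamma\ge\gamma$, where $E_\infty$ denotes expectation under no change. The set $\mathcal A$, and hence the grid in use, may depend on $\gamma$. We use Lorden's delay
$$
D(N,G)=\sup_{\nu\ge0}\operatorname{ess\,sup}E_{\nu,G}\big[(N-\nu)^+\mid u_1,\dots,u_\nu\big].
$$
Let $d_-(G)$ and $d_+(G)$ be the lower and upper limits of $D(N_\gamma,G)/\log\gamma$ as $\gamma\to\infty$, and write $d(G)$ when they agree. The optimal value over all detectors is $1/I(G)$, so we call $I(G)\,d(G)$ the *loss* of the family.

### 2.2 Run Length and Delay

We first bound how fast the statistics can grow after a change.

**Lemma 1.** *Suppose that all observations have density $g$, and let $\eta>0$. There is $C=C(g,\eta)$ such that, with probability tending to one as $T\to\infty$, all of $u_1,\dots,u_T$ lie in $(T^{-2},1-T^{-2})$ and*
$$
Q_t(p)\le(1+\eta)TK_G(p)+C\log T\qquad\text{for all }t\le T,\ p\in(0,1).
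$$

Now let $P$ be finite. Let $\Phi:[0,\infty)^P\to[0,\infty)$ be non-decreasing, subadditive, positively homogeneous and positive away from zero. Define
$$
\kappa(\Phi)=\sup_H\frac{\Phi(K_H)}{I(H)}\in(0,\infty),
$$
where $H$ ranges over non-uniform distributions with bounded density. Let $N(\xi)$ be the first time at which $\Phi(Q_t)\ge\xi$. The *$\Phi$-rule* is the calibrated family with thresholds $\xi_\gamma=1+\inf\{\xi:E_\infty N(\xi)\ge\gamma\}$.

**Proposition 2.** *As $\xi\to\infty$, $\log E_\infty N(\xi)\sim\xi/\kappa(\Phi)$. If $\Phi(K_G)>0$, then $D(N(\xi),G)\sim\xi/\Phi(K_G)$, and hence the $\Phi$-rule has*
$$
d(G)=\kappa(\Phi)/\Phi(K_G).
$$

Both results are proved in the Appendix by standard large deviation arguments. For the maximum, $\kappa=1$: data processing gives $\kappa\le1$, and a two-valued density with its jump at a grid point gives equality. The maximum therefore has $d(G)=1/\max_PK_G$.

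### 2.3 Two Changes Spread over Many Quantiles

For $X\ge2$ and $j\in\{0,1\}$, let
$$
\Delta_{X,j}(p)=\big\{v\log^j(1/v)\big\}^{1/2}\qquad\text{when }x(p)\le X,
$$
and extend it linearly so that it vanishes at $0$ and $1$. The formula is a concave increasing function of $v\in(0,1/4]$, so $\Delta_{X,j}$ is concave. Its slope is at most $\{e^X(X+1)^j\}^{1/2}$ in absolute value.

For small $\varepsilon>0$, the distribution $G(p)=p+\varepsilon\Delta_{X,j}(p)$ thus has a non-increasing density. With $\theta=\sup|g-1|$, expanding $\psi$ at $1$ gives
$$
I(G)=(1+O(\theta))\frac{\varepsilon^2}2\int_0^1(\Delta_{X,j}')^2,\qquad
K_G(p)=(1+O(\theta))\frac{\varepsilon^2\Delta_{X,j}(p)^2}{2v},\tag{1}
$$
uniformly in $p$. On the central part, $(\Delta'_{X,0})^2=1/(4v)-1$ and $(\Delta'_{X,1})^2=(1-2p)^2(\ell-1)^2/(4v\ell)$, where $\ell=\log(1/v)=|z|+O(1)$. Since $dz=dp/v$, integrating and adding the linear parts gives
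$$
\int_0^1(\Delta_{X,0}')^2=1+\tfrac12\log(e^X-1),\qquad
\int_0^1(\Delta_{X,1}')^2=\tfrac14X^2+O(X).\tag{2}
$$

### 2.4 Imitating a Change with a Burst of Outliers

All our lower bounds for general merging rules follow from the next lemma.

**Lemma 3.** *Let $X\ge2$ and $q\ge0$, and let $f:[0,\infty)\to[0,\infty)$ be non-increasing and integrable. Suppose that every $p\in P$ satisfies one of the following, with $x=x(p)$:*

*(a) $x\le X$ and $K_G(p)\le q$;*

*(b) $x\ge X$ and $K_G(p)\le(x-\log4)f(x)$.*

*Then every calibrated family of merging rules on $P$ has*
$$
d_-(G)\ge\frac1J,\qquad J=2\int_0^\infty f+\Big(1+\frac X2\Big)q.
$$

**Proof.** By a limiting argument we may assume $q>0$. Fix $\eta>0$, let $T$ be a large integer, and put $T'=(1+2\eta)T$. With $C$ from Lemma 1, define
$$
U(p)=\begin{cases}(1+\eta)TK_G(p)+C\log T,&x(p)\le2\log T,\\ -T\log(1-e^{-x(p)}),&x(p)>2\log T.\end{cases}
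$$
If the change occurs at $\nu=0$, then with probability tending to one $Q_t\le U$ for all $t\le T$. For the second line of $U$, this is because all observations lie on the same side of $p$.

We now describe a pattern that forces $Q_t\ge U$ on $P$ when it ends at a time $t\ge T$. We read it backwards from $t$.

*The outliers.* For $0\le x\le2\log T$, let $A(x)=\lceil T'f(x)+\sqrt T\rceil$. For $1\le i\le A(0)$, let $x_i=\sup\{x\le 2\log T:A(x)\ge i\}$. The pattern starts with $A(0)$ pairs of observations. In pair $i$, the first is at most $e^{-x_i}$ and the second exceeds $1-e^{-x_i}$. Under no change this has probability
$$
\exp\Big(-2\sum_ix_i\Big)=\exp\Big(-2\int_0^{2\log T}A\Big)\ge\exp\Big(-2T'\int_0^\infty f-o(T)\Big).
$$

Suppose that $p$ satisfies (b) and $x=x(p)\le2\log T$. Exactly half of the observations in the first $A(x)$ pairs are at most $p$. Hence, for large $T$,
$$
Q_t(p)\ge A(x)\log\frac1{4v}\ge A(x)(x-\log4)\ge T'K_G(p)+(2-\log4)\sqrt T\ge U(p).
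$$

*The central levels.* Let $H(p)=p+\varepsilon\Delta_{X,0}(p)$, with $\varepsilon$ small and independent of $T$, and let $w=\lceil2qT'/\varepsilon^2\rceil$. The pattern continues with $w$ observations whose empirical distribution function is uniformly within $\varepsilon^2$ of $H$.

Changing measure to $H$ and using the Glivenko–Cantelli theorem shows that this has probability at least $\exp(-wI(H)-o(w))$. The first integral in (2) is strictly less than $1+X/2$. So by (1), for small $\varepsilon$, the probability is at least $\exp\{-(1+X/2)qT'-o(T)\}$.

For large $T$ we have $2A(0)/w=O(\varepsilon^2)$. If $p$ satisfies (a), the proportion of the whole pattern lying at or below $p$ is therefore $p+\varepsilon\sqrt v+O(\varepsilon^2)$. It follows that
$$
Q_t(p)\ge(1-O(\varepsilon))\,w\varepsilon^2/2\ge(1-O(\varepsilon))\,qT'\ge U(p),
$$
for small $\varepsilon$ and large $T$. The implied constants depend only on $X$, $q$ and $f(0)$.

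*The deepest levels.* Let $p<T^{-2}$. If none of the last $T$ observations is at most $p$, the window of length $T$ gives $Q_t(p)\ge U(p)$. Otherwise it gives
$$
Q_t(p)\ge T\,\mathrm{kl}(1/T,p)\ge\log T-1\ge U(p).
$$
Levels $p>1-T^{-2}$ are symmetric.

*Conclusion.* Cut a stream with no change into stretches of length $T+2A(0)+w=O(T)$. Each ends with the pattern, independently, with probability at least $e^{-JT'-o(T)}$. If $U\in\mathcal A$, then $E_\infty N\le e^{JT'+o(T)}$.

Take $T=\lfloor\log\gamma/\{(1+3\eta)J\}\rfloor$. For large $\gamma$ this bound is less than $\gamma$, so $U\notin\mathcal A$. As $\mathcal A$ is upward closed, it contains no function below $U$. Thus $P_{0,G}(N_\gamma>T)\to1$, and we let $\eta\to0$. $\square$

## 3 The Best Merging Rule for a Given Change

Divide the levels into the blocks
$$
\mathcal B_j=\{p:\ 2^{j-1}\log2\le x(p)<2^j\log2\},\qquad j\ge1.
$$
The boundaries are the tail probabilities $1/2,\ 1/4,\ 1/16,\ 1/256,\dots$, each the square of the last. Define
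$$
\Gamma_P(q)=\sum_{j\ge1}\ \sup_{p\in P\cap\mathcal B_j}q(p),
$$
where an empty supremum is zero. On a grid of $M$ levels this takes $O(M)$ operations, as do the sum and the maximum.

**Theorem 4.** *Let $P\subseteq(0,1)$ be any set of levels, and consider changes $G$ with bounded density and $\Gamma_P(K_G)>0$.*

*(i) Every calibrated family of merging rules on $P$ has $d_-(G)\ge 1/\{8\,\Gamma_P(K_G)\}$.*

*(ii) There is a calibrated family of merging rules on finite subsets of $P$, not depending on $G$, with $d_+(G)\le400/\Gamma_P(K_G)$ for every such $G$.*

**Proof.** (i) Let $q_j$ be the supremum of $K_G$ over $P\cap\mathcal B_j$. Apply Lemma 3 with $X=4\log2$, $q=q_1+q_2$ and
$$
f(x)=\sum_{j\ge3}\frac{q_j}{2^{j-2}\log2}\,\mathbb I(x\le2^j\log2).
$$
Condition (b) holds on $\mathcal B_j$ for $j\ge3$, since there $x-\log4\ge2^{j-2}\log2$. Also $\int f=4\sum_{j\ge3}q_j$, which is finite because $g$ is bounded. Hence $J\le8\Gamma_P(K_G)$.

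(ii) Take finite sets $P_1\subseteq P_2\subseteq\dots\subseteq P$ whose union contains a dense subset of each $P\cap\mathcal B_j$. Lemma 8(a) in the Appendix shows that $\kappa(\Gamma_{P_i})\le384$. By Proposition 2, stopping when $\Gamma_{P_i}(Q_t)\ge400\log\gamma$ gives average run length at least $\gamma$, once $\gamma$ is large in terms of $i$. Let $i=i(\gamma)\to\infty$ slowly enough for this to hold.

Enlarging the grid can only make this rule stop sooner. So $d_+(G)\le400/\Gamma_{P_i}(K_G)$ for every fixed $i$. Finally, $\Gamma_{P_i}(K_G)\uparrow\Gamma_P(K_G)$ because $K_G$ is continuous. $\square$

We have not optimised the constant 400. For a finite grid, data processing also bounds $\kappa(\Gamma_P)$ by the number of blocks that the grid meets. This is at most four if all tail probabilities exceed $2^{-16}$.

Since there are so few blocks, the plain maximum is never far from the best merging rule.

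**Corollary 5.** *Let $n\ge8$ and let $P\subseteq[1/n,1-1/n]$ be finite. For every $G$ with bounded density and $\max_PK_G>0$, the first-order delay of the maximum is at most*
$$
\min\Big\{1+\tfrac12\log n,\ \ 5+2\log\log n\Big\}
$$
*times $d_-(G)$, for any calibrated family of merging rules on $P$.*

**Proof.** Put $L=\log n$ and $q=\max_PK_G$, so that the maximum has $d(G)=1/q$. Lemma 3 with $X=L$ and $f=0$ gives the first bound, which implies the second when $L<4$.

For $L\ge4$, take $X=4$ and $f(x)=q\,\mathbb I(x\le L)/\{\max(x,4)-\log4\}$. Then
$$
\frac Jq=3+\frac8{4-\log4}+2\log\frac{L-\log4}{4-\log4}\le5+2\log L.\qquad\square
$$

For example, with levels between the first and 99th percentiles, no merging rule is more than 3.31 times faster than the maximum to first order, however many quantiles it uses.

The order $\log\log n$ cannot be reduced. For the change $p+\varepsilon\Delta_{\log n,0}$ with small $\varepsilon$, (1) shows that $K_G$ is nearly constant on $[1/n,1-1/n]$. If the grid meets every block in that range, then $\Gamma_P(K_G)/\max_PK_G$ has order $\log\log n$.

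## 4 Worst-Case Efficiency of the NP-FOCuS Procedure

### 4.1 Changes with a Monotone Likelihood Ratio

We now compare merging rules with the optimal detector. Fix $B\ge2$, and let $\mathcal M_n$ be the class of $G$ with a monotone density $g\le B$ and $I(G)\ge1/n$.

The NP-FOCuS grid with range parameter $\Lambda$ has
$$
z(p_m)=-\Lambda+(2m-1)\Lambda/M,\qquad m=1,\dots,M,
$$
and its spacing is $\delta=2\Lambda/M$. We assume that, as $n\to\infty$,
$$
\Lambda-\log n\to\infty,\qquad \Lambda/\log n\to1,\qquad M/\log n\to\infty.\tag{3}
$$
Partition $[-\Lambda,\Lambda]$ into $2\lceil\sqrt\Lambda\rceil$ intervals $Z_j$ of equal length $b\sim\sqrt\Lambda$. We compare
$$
\Phi_{\max}(q)=\max_mq(p_m),\qquad
\Phi_{\rm sum}(q)=\delta\sum_mq(p_m),\qquad
\Phi_{\rm loc}(q)=b\sum_j\max_{z(p_m)\in Z_j}q(p_m).
$$
The factors $\delta$ and $b$ only rescale the thresholds.

**Theorem 6.** *Let $n\to\infty$.*

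*(i) There are $G_n\in\mathcal M_n$ such that every calibrated family of merging rules on $(0,1)$ has*
$$
I(G_n)\,d_-(G_n)\ge\big(\tfrac18-o(1)\big)\log n.
$$
*The $o(1)$ term does not depend on the family.*

*(ii) Under (3),*
$$
\frac1{\log n}\sup_{G\in\mathcal M_n}I(G)\,d(G)\longrightarrow
\begin{cases}1/2&\text{for the }\Phi_{\max}\text{-rule},\\ 3/\pi^2&\text{for the }\Phi_{\rm sum}\text{-rule},\\ 1/8&\text{for the }\Phi_{\rm loc}\text{-rule}.\end{cases}
$$

The proof is in the Appendix. Part (i) allows every level in $(0,1)$, and the binary streams then determine the data. The loss is therefore due to merging the statistics, and not to quantising the observations.

NP-FOCuS monitors the sum and the maximum together. If its two thresholds are balanced to give the same run length to first order, it is the rule for $\max\{\Phi_{\max},\Phi_{\rm sum}/\kappa(\Phi_{\rm sum})\}$. This functional has $\kappa=1$, so its first-order delay is the smaller of those of the sum and the maximum. Under (3) we draw two conclusions.

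- In the worst case over $\mathcal M_n$, no other grid or merging rule improves on NP-FOCuS by more than a factor $24/\pi^2+o(1)\approx2.43$.
- For particular changes the improvement is unbounded. Since $\Phi_{\rm sum}\le2\Lambda\Phi_{\max}$, Lemma 8(b) shows that NP-FOCuS is at most $4+o(1)$ times faster than the maximum. On the example at the end of Section 3, the $\Gamma_P$-rule is therefore faster than NP-FOCuS by a factor of order $\log\log n$.

### 4.2 A Reverse Hardy Inequality for Entropy

The constant $3/\pi^2$ comes from the following lemma, which also explains why the logit scale suits monotone changes. Let $\omega(t)=\psi(1-t)/t$ for $0<t\le1$. This function is continuous and increasing, with $\omega(t)\le t$ and $\omega(1)=1$.

**Lemma 7.** *Let $g$ be monotone and bounded. Then:*

*(a) $K_G(p')\ge\omega(e^{-|z(p)-z(p')|})\,K_G(p)$ for all $p,p'$;*

*(b) $\displaystyle\int_0^1\frac{K_G(p)}{p(1-p)}\,dp\ \ge\ \frac{\pi^2}6\,I(G)$;*

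*(c) for $G$ uniform on $(0,1-a)$, the ratio of the two sides of (b) tends to one as $a\to0$.*

**Proof.** For $0<p<h\le1$, put $\alpha=(h-p)/p$ and $\beta=(h-p)/(1-p)$, so that $p=\beta/(\alpha+\beta)$. Taylor's formula $\psi(1+y)=y^2\int_0^1(1-s)(1+sy)^{-1}ds$ gives
$$
\mathrm{kl}(h,p)=k(\alpha,\beta):=\frac{\beta\psi(1+\alpha)+\alpha\psi(1-\beta)}{\alpha+\beta}
=\int_0^1\frac{\alpha\beta(1-s)}{(1+s\alpha)(1-s\beta)}\,ds.\tag{4}
$$
Thus $k$ increases in both arguments, $k\le\alpha\,\omega(\beta)\le\alpha\beta$, and $k/\alpha$ decreases in $\alpha$. In particular the partial derivative $k_\alpha$ is at most $k/\alpha$.

The integrands of $k$ and $k_\alpha$ are non-increasing in $s$. Replacing $\beta$ by $t\beta$, with $0<t\le1$, multiplies each of them by
$$
\frac{t(1-s\beta)}{1-st\beta}\ge\frac{t(1-s)}{1-st}.
$$
The right side is non-increasing in $s$ and has integral $\omega(t)$. Chebyshev's integral inequality therefore gives
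$$
k(\alpha,t\beta)\ge\omega(t)k(\alpha,\beta),\qquad k_\alpha(\alpha,t\beta)\ge\omega(t)k_\alpha(\alpha,\beta).\tag{5}
$$

By reflection we may assume that $g$ is non-increasing, and we may assume that $G$ is not uniform. Take $h=G(p)>p$. Then $\alpha$ and $\beta$ are bounded, locally Lipschitz functions of $p$. The first is non-increasing with $\alpha(1-)=0$, the second is non-decreasing with $\beta(0+)=0$, and $z=\log\beta-\log\alpha$.

(a) Increasing $z$ by $r$ does not decrease $\beta$, and multiplies $\alpha$ by at least $e^{-r}$. So it multiplies $k$ by at least $e^{-r}\ge\omega(e^{-r})$. Decreasing $z$ by $r$ does not decrease $\alpha$, and multiplies $\beta$ by at least $e^{-r}$, so (5) applies.

(b) Almost everywhere $g=1+\alpha+p\alpha'$, and monotonicity gives $1-\beta\le g\le1+\alpha$. Bounding $\psi$ by its chord on this interval,
$$
\psi(g)\le\psi(1+\alpha)+p\alpha'\,\frac{\psi(1+\alpha)-\psi(1-\beta)}{\alpha+\beta}
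=\{p\,\psi(1+\alpha)\}'-k_\alpha\alpha'.
$$
The term in braces vanishes at both ends, so $I(G)\le\int_0^1k_\alpha|\alpha'|\,dp$.

Let $R(\alpha,\beta)=\int_0^1k(\alpha,t\beta)\,dt/t$. Then $R_\beta=k/\beta$, and (5) gives
$$
R_\alpha\ge k_\alpha\int_0^1\frac{\psi(1-t)}{t^2}\,dt=k_\alpha\sum_{j\ge2}\frac1{j(j-1)^2}=\Big(\frac{\pi^2}6-1\Big)k_\alpha.
$$
Consequently
$$
\frac{K_G}{v}=k\Big(\frac{\beta'}\beta-\frac{\alpha'}\alpha\Big)
=\frac{dR}{dp}+\Big(R_\alpha+\frac k\alpha\Big)|\alpha'|
\ge\frac{dR}{dp}+\frac{\pi^2}6k_\alpha|\alpha'|.
$$
Since $0\le R\le\alpha\beta$, $R$ vanishes at both ends. Integrating proves (b).

(c) Here $\beta$ first runs from $0$ to $1$ with $\alpha=\alpha_0=a/(1-a)$, and then $\alpha$ runs to $0$ with $\beta=1$. Using $k\le\alpha\,\omega(\beta)$, the left side of (b) is at most $\alpha_0(\pi^2/6-1)+\alpha_0$. Also $I(G)=\log(1+\alpha_0)\sim\alpha_0$. $\square$

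## 5 Remarks and Conclusions

We have measured how far NP-FOCuS can be improved by changing its grid or its monotone merging rule. For a given change, the best first-order delay is determined up to a constant by a sum of block maxima of $K_G$. Over $\mathcal M_n$, the logit grid is asymptotically minimax when its statistics are merged by a sum of local maxima, and a loss of $(\frac18+o(1))\log n$ is unavoidable.

The results are first order in $\log\gamma$, and in Theorem 6 the limit in $\gamma$ is taken before the limit in $n$. They do not predict delays at a particular finite run length. We have treated a known pre-change distribution, and have not analysed estimated quantiles or an unknown pre-change rate. For the combination of sum and maximum, we show only that the worst-case constant lies between $1/8$ and $3/\pi^2$.

The lower bound also indicates what a better method has to change. A burst of outliers and a slow change can give similar values of $Q_t$, but they do so over very different windows. Rules that use the maximising changepoints or past values of the statistics are outside our class. So are rules that merge at a common split point (Moen et al., 2026), and joint multinomial likelihood ratio tests (Pishchagina et al., 2023).

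## Appendix: Proofs

### Proof of Lemma 1

Let $g\le B$ with $B\ge2$. The first assertion fails with probability at most $2B/T$.

Let $\hat G$ be the empirical distribution function of a window of length $w$. For $y>0$ and $1\le i\le w$, let $s_i<i/w$ solve $w\,\mathrm{kl}(i/w,s_i)=y$. Suppose that some $p$ has $\hat G(p)=i/w>G(p)$ and $w\,\mathrm{kl}(i/w,G(p))>y$. Then at least $i$ of the uniform variables $G(u_t)$ in the window are at most $s_i$. By Chernoff's bound this has probability at most $e^{-y}$. Deviations in the other direction are symmetric, so
$$
\Pr\Big(w\sup_p\mathrm{kl}(\hat G(p),G(p))>y\Big)\le2we^{-y}.
$$
With probability tending to one, the quantity on the left is therefore at most $4\log T$ in every window up to time $T$.

Fix $p$, and let $Y\le\log B$ be the log-likelihood ratio of $\mathrm{Ber}(G(p))$ to $\mathrm{Ber}(p)$. Write $E_h$ for expectation under $\mathrm{Ber}(h)$. If $\mathrm{kl}(h,G(p))<\infty$, then
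$$
\mathrm{kl}(h,p)=\mathrm{kl}(h,G(p))+E_hY.
$$
As $r\log^2r\le C_B\psi(r)$ on $[0,B]$, we have $E_{G(p)}Y^2\le C_BK_G(p)$. For $0<\lambda\le1/\log B$, the variational inequality for entropy and the bound $e^y\le1+y+y^2$ for $y\le1$ give
$$
\lambda E_hY\le\mathrm{kl}(h,G(p))+\log E_{G(p)}e^{\lambda Y}\le\mathrm{kl}(h,G(p))+\lambda(1+\lambda C_B)K_G(p).
$$
Choose $\lambda$ so that also $\lambda C_B\le\eta$. Then
$$
\mathrm{kl}(h,p)\le(1+\eta)K_G(p)+(1+1/\lambda)\,\mathrm{kl}(h,G(p)).
$$
Take $h=\hat G(p)$ and multiply by $w\le T$. $\square$

### Proof of Proposition 2

Let $M=|P|$, so that the grid cuts $(0,1)$ into $M+1$ cells. Constants in this proof may depend on $P$ and $\Phi$. Our assumptions make $\Phi$ Lipschitz.

*Lower bound on the run length.* Fix $0<a<1/\kappa$ and let $t^*=e^{a\xi}$. Consider the event that
$$
|S_{t,w}(p)-wp|\le\xi^{3/4}\sqrt w\qquad\text{for all }w\le t\le t^*,\ p\in P.
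$$
By Hoeffding's inequality it fails with probability at most $2M(t^*)^2e^{-2\xi^{3/2}}\to0$.

Let $\mathcal W$ contain the positive integers up to $\lceil\xi^4\rceil$, continued up to $t^*$ by $w\mapsto w+\lfloor w\xi^{-2}\rfloor$. Then $|\mathcal W|=O(\xi^4)$. Given $w>\xi^4$, let $w'$ be the largest element of $\mathcal W$ not exceeding $w$, and put $V_w=(S_{t,w}(p)-wp)/\sqrt w$. On the event above,
$$
|V_w|\le\xi^{3/4},\qquad |V_w-V_{w'}|\le2\xi^{-1/4},\qquad
w\,\mathrm{kl}(S_{t,w}(p)/w,p)=\frac{V_w^2}{2v}+O(\xi^{1/4}),
$$
and the same expansion holds for $w'$. Restricting windows to $\mathcal W$ therefore lowers $\Phi(Q_t)$ by only $O(\sqrt\xi)$.

Now fix $t$ and one window $w_p\in\mathcal W$, $w_p\le t$, for each $p$. Their starting points cut the longest window into at most $M$ segments. Let segment $i$ have length $\ell_i$, and let $H_i$ be its histogram on the cells. Convexity gives
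$$
w_p\,\mathrm{kl}(S_{t,w_p}(p)/w_p,p)\le\sum_i\ell_iK_{H_i}(p).
$$
The value of $\Phi$ for these windows is thus at most $\kappa\sum_i\ell_iI(H_i)$.

By the chain rule, this last sum consists of at most $M^2$ terms. Given the earlier counts, each is a binomial log-likelihood ratio, and exceeds $y$ with probability at most $2e^{-y}$. Hence
$$
E_\infty\exp\Big\{\theta\sum_i\ell_iI(H_i)\Big\}\le\Big(\frac2{1-\theta}\Big)^{M^2},\qquad0<\theta<1.
$$
(Agrawal (2020) gives a sharper bound of this kind.) Take $\theta\in(a\kappa,1)$. A union bound over $t$ and the windows gives
$$
P_\infty(N(\xi)\le t^*)\le o(1)+O(\xi^{4M})\exp\{a\xi-\theta\xi/\kappa+O(\sqrt\xi)\}\to0.
$$

*Upper bound on the run length.* Fix $\eta>0$ and $H$ with $\Phi(K_H)>0$, and let $w=\lceil(1+\eta)\xi/\Phi(K_H)\rceil$. By Stirling's formula and data processing, with probability at least $e^{-wI(H)-o(w)}$ the cell counts of $w$ uniform observations are all within one of their expectations under $H$. For large $\xi$ this forces an alarm by the last of them. So $E_\infty N(\xi)\le e^{wI(H)+o(w)}$. Optimise over $H$ and let $\eta\to0$.

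*Delay.* Take the same $w$ with $H=G$. By the law of large numbers, each successive stretch of $w$ post-change observations forces an alarm with probability $1-o(1)$, whatever precedes it. Hence $D(N(\xi),G)\le(1+o(1))w$.

Conversely, apply Lemma 1 with $T=\lfloor\xi/\{(1+2\eta)\Phi(K_G)\}\rfloor$. It gives $P_{0,G}(N(\xi)>T)\to1$. Let $\eta\to0$. $\square$

### The False Alarm Constants

**Lemma 8.** *(a) For every finite $P$, $\kappa(\Gamma_P)\le384$.*

*(b) Under (3), $\kappa(\Phi_{\rm loc})\sim\kappa(\Phi_{\rm sum})\sim\Lambda/2$.*

**Proof.** Let $\chi(y)=y\log(1+2y)$, which is convex and increasing on $[0,\infty)$. We claim that
$$
(1-p)\,\mathrm{kl}(h,p)\le p\,\chi(|h-p|/p).
$$
For $h>p$, (4) gives $\mathrm{kl}(h,p)\le\beta\log(1+\alpha)$, which suffices. For $h<p$, use $\mathrm{kl}(h,p)\le(h-p)^2/v$ and $y\le\log(1+2y)$ on $[0,1]$.

Fix $H$, and take any levels $1/2\ge p_1>\dots>p_J>p_{J+1}=0$. Let $e_i$ be the absolute difference between the mass that $H$ gives to $(p_{i+1},p_i]$ and the length of this interval. Then $|H(p_j)-p_j|\le\sum_{i\ge j}e_i$. Convexity of $\chi$, with weights $\frac14(\frac34)^{i-j}$, gives
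$$
\sum_j(1-p_j)K_H(p_j)\le\sum_ie_iW_i,\qquad
W_i=\sum_{r=0}^{i-1}\log\Big\{1+8\Big(\frac43\Big)^r\frac{e_i}{p_{i-r}}\Big\}.\tag{6}
$$

Put $y_i=e_i/p_i$. Apply Jensen's inequality on each interval. Since $\psi(1-y)\ge\psi(1+y)$ on $[0,1]$, and $p\,\psi(1+e_i/p)$ decreases in $p$, we get
$$
\sum_ip_i\,\psi(1+y_i)\le\int_0^{1/2}\psi(H').\tag{7}
$$
The reflected versions of (6) and (7) hold for levels above $1/2$, and use the other half of the integral $I(H)$.

(a) Choose a maximiser of $K_H$ in each non-empty $P\cap\mathcal B_j$, and let the $p_i$ be those that are at most $1/2$. They lie in distinct blocks, so $x(p_{i-r})\le2^{1-r}x(p_i)$.

The function $y/\{(1+y)\log(1+y)\}$ is decreasing. Hence $\log(1+s/p_{i-r})/\log(1+s/p_i)$ is non-decreasing in $s$, and for $0<s\le1$ it is at most
$$
\frac{\log(1+1/p_{i-r})}{\log(1+1/p_i)}\le\frac{2x(p_{i-r})}{x(p_i)}\le4\cdot2^{-r}.
$$
Using $\log(1+cy)\le c\log(1+y)$ for $c\ge1$, we obtain
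$$
W_i\le32\sum_{r\ge0}(2/3)^r\log(1+y_i)=96\log(1+y_i).
$$
Now $y\log(1+y)\le2\psi(1+y)$ and $1-p_j\ge1/2$. So (6), (7) and their reflections give $\Gamma_P(K_H)\le384\,I(H)$.

(b) Choose a maximising grid point in each $Z_j$. The two intervals next to $z=0$ contribute at most $2bI(H)=o(\Lambda)I(H)$ to $\Phi_{\rm loc}(K_H)$. Let the $p_i$ be the remaining points below $1/2$. Then $1-p_i\ge1-e^{-b}$, and $p_{i-r}\ge\frac12e^{(r-1)b}p_i$ for $r\ge1$.

Put $s_i=\log(1+22y_i)$. As $y_i\le1+e^\Lambda$, we have $s_i\le\Lambda+4$. The term $r=0$ of $W_i$ is at most $s_i$, and each later term is at most $\log\{1+22y_ie^{-(r-1)(b-1)}\}$. Comparing derivatives in $y$ shows that
$$
\int_0^\infty\log(1+ye^{-t})\,dt\le\log(1+y)+\tfrac12\log^2(1+y).
$$
Thus $W_i\le2s_i+(s_i+s_i^2/2)/(b-1)$. For $e_i>0$ this gives
$$
\frac{b\,e_iW_i}{p_i\psi(1+y_i)}\le\frac{y_is_i}{\psi(1+y_i)}\Big\{2b+\frac b{b-1}\Big(1+\frac{s_i}2\Big)\Big\}.
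$$
The first factor on the right is bounded, and tends to one as $y_i\to\infty$. The product is therefore at most $(\frac12+o(1))\Lambda$ if $y_i\ge\Lambda$. Otherwise it is $O(b+\log\Lambda)=o(\Lambda)$. By (6), (7) and their reflections, $\kappa(\Phi_{\rm loc})\le(\frac12+o(1))\Lambda$.

Each $Z_j$ contains at most $b/\delta+1$ grid points, so $\Phi_{\rm sum}\le(1+\delta/b)\Phi_{\rm loc}$. It remains to bound $\kappa(\Phi_{\rm sum})$ from below. Let $H$ be uniform below the lowest grid point. Then $I(H)\le\Lambda+1$, and $K_H(p)=\log(1/p)\ge\max(-z(p),0)$ at every grid point. Hence $\Phi_{\rm sum}(K_H)\ge(\frac12-o(1))\Lambda^2$. $\square$

### Proof of Theorem 6

We need one further property of monotone densities.

**Lemma 9.** *Let $g\le B$ be monotone and let $\eta>0$. Suppose that $K_G\le q$ on an interval of levels that has length $b$ on the logit scale. Then the integral of $\psi(g)$ over that interval is at most $q\{(1+\eta)^2b/4+C\}$, where $C$ depends only on $B$ and $\eta$.*

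**Proof.** Assume that $g$ is non-increasing, and split the interval where $g$ crosses $1$. On the left part put $f=g-1$ and $\phi(y)=\psi(1+y)$. On the right part replace $p$ by $1-p$, and put $f=1-g$ and $\phi(y)=\psi(1-y)$.

In both cases $f$ is non-increasing. Its running mean $\bar f(p)=p^{-1}\int_0^pf$ satisfies $0\le f\le\bar f$ and $p\,\phi(\bar f)\le q$ on the part in question.

Choose $\theta\in(0,1)$ such that $\phi(y)$ is within a factor $1+\eta$ of $y^2/2$ for $y\le\theta$. The levels $p\le q/\phi(\theta)$ contribute $O(q)$, since $\phi(f)$ is bounded. On the remaining levels $[p_0,p_1]$ we have $\bar f\le\theta$, and so
$$
V(p):=\sigma\sqrt p-p\bar f(p)\ge0,\qquad\sigma^2=2(1+\eta)q.
$$
As $f$ is non-negative and non-increasing there, integration by parts gives
$$
\int_{p_0}^{p_1}f\Big(f-\frac\sigma{2\sqrt p}\Big)dp=-\int_{p_0}^{p_1}fV'\,dp\le f(p_0)V(p_0)\le\sigma^2.
$$
Also $f\sigma/(2\sqrt p)\le f^2/2+\sigma^2/(8p)$. Together these give
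$$
\int_{p_0}^{p_1}\phi(f)\le(1+\eta)\int_{p_0}^{p_1}\frac{f^2}2\le(1+\eta)^2q\Big(2+\frac14\log\frac{p_1}{p_0}\Big).
$$
Finally, $\log(p_1/p_0)$ is at most the logit length of the part. Add the two parts. $\square$

Write $L=\log n$. For $j\in\{0,1\}$ define
$$
G^{(j)}(p)=p+\varepsilon_j\Delta_{L,j}(p),\qquad\varepsilon_j^2=n^{-1}L^{-j-1/2}.
$$
Both densities are within $O(L^{-1/4})$ of one. By (1) and (2),
$$
I(G^{(0)})\sim\varepsilon_0^2L/4,\qquad I(G^{(1)})\sim\varepsilon_1^2L^2/8.
$$
Both have order $\sqrt L/n$, so $G^{(0)}$ and $G^{(1)}$ belong to $\mathcal M_n$ for large $n$.

*Part (i).* Take $G_n=G^{(1)}$ and fix $\eta\in(0,1)$. By (1), for large $n$ and all $p$,
$$
K_{G_n}(p)\le(1+\eta)\frac{\varepsilon_1^2}2(x+1)\min(1,e^{L-x}),\qquad x=x(p).
$$
Choose $X=X(\eta)\ge2$ such that $x+1\le(1+\eta)(x-\log4)$ for $x\ge X$. Lemma 3 applies with
$$
q=\varepsilon_1^2(X+1),\qquad f(x)=(1+\eta)^2\frac{\varepsilon_1^2}2\min(1,e^{L-x}).
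$$
Here $J=\varepsilon_1^2\{(1+\eta)^2L+O_\eta(1)\}$. Hence
$$
I(G_n)\,d_-(G_n)\ge\frac{(1-o(1))L}{8(1+\eta)^2},
$$
and $\eta$ is arbitrary.

*Part (ii).* All estimates below are uniform over $G\in\mathcal M_n$. By Proposition 2, the loss is $\kappa(\Phi)I(G)/\Phi(K_G)$.

The function $\psi(g)$ is bounded, and (4) gives $K_G\le\alpha\beta\le B^2e^{-|z|}$. The levels with $|z|>\Lambda$ therefore contribute $O(e^{-\Lambda})$ both to $I(G)$ and to $\int K_G\,dz$. By (3), this is $o(I(G))$. By Lemma 7(a), $K_G$ varies by a factor $1+o(1)$ over a logit distance $\delta$.

For the sum, these facts and Lemma 7(b) give
$$
\Phi_{\rm sum}(K_G)=(1+o(1))\int_{-\infty}^{\infty}K_G\,dz\ge\Big(\frac{\pi^2}6-o(1)\Big)I(G).
$$
By Lemma 7(c), equality holds asymptotically for the uniform distribution on $(0,1-1/n)$, which belongs to $\mathcal M_n$. With Lemma 8(b), the worst-case loss is asymptotic to $(\Lambda/2)(6/\pi^2)\sim3L/\pi^2$.

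For the sum of local maxima, every point of $Z_j$ is within $\delta$ of a grid point in $Z_j$. Apply Lemma 9 to each $Z_j$. Since $b\to\infty$ and $\eta$ is arbitrary,
$$
I(G)\le\big(\tfrac14+o(1)\big)\Phi_{\rm loc}(K_G).\tag{8}
$$
By Lemma 8(b), the loss is at most $(\frac18+o(1))L$. Part (i) gives the matching lower bound.

For the maximum, $\kappa=1$ and $\Phi_{\rm loc}\le2\Lambda\Phi_{\max}$. So (8) bounds the loss by $(\frac12+o(1))L$. For $G^{(0)}$, (1) gives $\sup_pK_{G^{(0)}}(p)\sim\varepsilon_0^2/2$, so its loss is at least $(\frac12-o(1))L$. $\square$
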